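# Sharp Chernoff Bounds of AIPW Estimators for Means with Missingness at Random

Claude

*Autonomous unpublished manuscript*

**Abstract:** The average of fully observed outcomes obeys the Chernoff bound, which holds at every sample size and has the best exponent available to a consistent estimator. We establish its counterpart for a mean with missingness at random, when the propensity score and the outcome regression are both unknown. The bound is determined by a max–min value of the cumulant generating function of the augmented inverse probability weighting (AIPW) score. A sequential AIPW estimator, which does not depend on the confidence level, satisfies it up to a constant multiple of the squared nuisance rate. This holds at all confidence levels for binary outcomes, and down to exponentially small error probabilities for general bounded outcomes. With continuous covariates the leading term is optimal distribution by distribution. The order of the remainder is also unimprovable, even when it is far below the root-n scale. We further give a doubly robust version, treat the mean in the unobserved group, and show that sub-Gaussian outcomes admit no such result.

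**Keywords:** augmented inverse probability weighting; Bahadur efficiency; Chernoff bound; double robustness; missing data; non-asymptotic

**MSC:** 62G05; 62G20; 60F10

## 1. Introduction

When outcomes are missing at random [1], their mean $\tau$ is commonly estimated by augmented inverse probability weighting (AIPW) [2]. The oracle version, which uses the true propensity score and outcome regression, has the efficient variance $V$ [3]. The cross-fitted version shares its normal limit if both fitted models are consistent and the product of their errors is $o(n^{-1/2})$ [4].

Wang and Deng [5] asked for error bounds that hold with probability $1-\epsilon$ in finite samples. They applied McDiarmid's inequality to the oracle and passed to the cross-fitted estimator by first-order equivalence. For outcomes in $[0,1]$ and propensity scores above $\eta$, their bound is
$$(2/\eta-1)\sqrt{\log(2/\epsilon)/(2n)}+o(n^{-1/2}),$$
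where the last term is unspecified and may depend on $\epsilon$. They found that different inequalities win in different designs and recommended taking the shortest bound. This leaves two questions. What is the shortest possible bound, and what must be added to it because the nuisance models are unknown? Some addition is unavoidable [6].

Other non-asymptotic work addresses parts of these questions. For known propensity scores, Mou et al. [7] and Lee and Ma [8] studied the instance-optimal mean squared error, and Sandoval et al. [9] obtained intervals with the optimal effective sample size in randomized experiments. For unknown propensity scores, Chernozhukov et al. [10] bounded the absolute error of the normal approximation, which says little about far tails. The optimal order of the nuisance error is studied in [11,12], where the sampling term in the finite-sample bounds is determined only up to a constant factor.

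For complete data the answer is classical: the exponent in Chernoff's inequality [13] meets Bahadur's lower bound [14]. For other parameters Bahadur's bound can be unattainable, although Kester and Kallenberg [15] showed that it is attained asymptotically in exponentially convex families. Shen [16] treated general parameter spaces in the limit of small deviations, and Ermakov [17] gave lower bounds for moderate deviations. We know of no finite-sample inequality that has the exact exponent in the presence of unknown infinite-dimensional nuisance parameters.

In this paper we prove such an inequality. We identify a function $b_+$, depending on the distribution, and construct an AIPW estimator with
$$P\left\{\widehat\tau-\tau>b_+\!\left(\frac{\log(1/\epsilon)}{n}\right)+Cr_n^2\right\}\le\epsilon,$$
and likewise for the lower tail (Theorem 1). Here $r_n$ is the usual rate for learning the nuisance models, and $Cr_n^2$ does not depend on $\epsilon$. We have $b_+(s)=\sqrt{2Vs}+O(s)$, and no consistent estimator improves on $b_+(s)$ at any $s>0$ (Theorem 3). The order $r_n^2$ is necessary throughout the range $\log n/n\lesssim r_n^2\lesssim1$ (Theorem 4). The same estimator is doubly robust and attains the optimal exponent without any smoothness (Theorem 2).

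Sequential fitting of AIPW scores appears in [8,18]. We fit by exponential weights [19], combined with the fixed-point device used for swap regret [20] and defensive forecasting [21]. The new step is to insert the regret inequality into the moment generating function as a Lagrange term. There it cancels the second-order bias of the score under the laws that produce a large deviation, and not only under the true law.

## 2. Notations

### 2.1. Missingness at Random

Each unit has covariates $X\in\mathbb R^d$, an outcome $Y$, and an indicator $Z$ that equals one if $Y$ is observed. The data are $n\ge2$ independent copies of $O=(X,U)$, where $U=(Z,ZY)$. Let $P$ be the law of $O$ and $P_x$ the law of $U$ given $X=x$. Put $e(x)=P(Z=1\mid X=x)$, $m(x)=E(Y\mid X=x)$ and $\tau=E(Y)$. Except in Section 4, $Y\in[0,1]$.

**Assumption 1** (Missingness at random). $Z\perp\!\!\!\perp Y\mid X$.

**Assumption 2** (Positivity). $e(X)\ge\eta$ for a known $\eta>0$.

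The next assumption is used only where stated. For a binary outcome it says that $\eta\le m(X)\le1-\eta$.

**Assumption 3** (Mass at the endpoints). $P(Y=0\mid X)\ge\eta$ and $P(Y=1\mid X)\ge\eta$.

For a law $R$ of $U$, let $e_R=R(Z=1)$ and $m_R=E_R(Y\mid Z=1)$. If $e_R=0$, then $m_R$ is an arbitrary point of $[0,1]$, and suprema over $R$ include this choice. Let $\mathcal Q$ consist of all laws of $O$ whose propensity score is bounded below by some positive constant, and put $\tau(Q)=\int m_{Q_x}\,dQ_X(x)$.

We write $Rh=\int h\,dR$ and $\operatorname{osc}h=\sup h-\inf h$. The Kullback–Leibler divergence is $\mathrm{KL}$, and $\mathrm{kl}$ is its version for two Bernoulli laws. For bounded $h$, the Gibbs formula and Hoeffding's lemma [22] state that
$$\log R'\exp(h)=\sup_R\{Rh-\mathrm{KL}(R\|R')\}\le R'h+(\operatorname{osc}h)^2/8, \tag{1}$$
where the supremum is attained at $dR\propto\exp(h)\,dR'$. The chain rule and Pinsker's inequality give
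$$\mathrm{KL}(R\|R')\ge2(e_R-e_{R'})^2+2e_R(m_R-m_{R'})^2. \tag{2}$$
For any event $A$ determined by the sample, the data processing inequality gives
$$P(A)\ge\exp\left[-\{n\,\mathrm{KL}(Q\|P)+\log2\}/Q(A)\right]. \tag{3}$$

### 2.2. Augmented Inverse Probability Weighting

Fix a truncation level $0<\delta\le\eta/2$, with $\delta\le\eta^3/4$ whenever Assumption 3 is used. For fitted values $\theta=(p,u)\in[0,1]^2$, put $\bar p=\max(p,\delta)$. The AIPW score and its mean under any law $R$ are
$$\psi_\theta=u+\frac{Z(Y-u)}{\bar p},\qquad R\psi_\theta=u+\frac{e_R}{\bar p}(m_R-u)=m_R+\frac{(e_R-\bar p)(m_R-u)}{\bar p}. \tag{4}$$
Let $\psi^*$ be the score at $\theta=(e(X),m(X))$, and let $V=\operatorname{Var}(\psi^*)$.

Put $(D_1,W_1)=(1,Z)$ and $(D_2,W_2)=(Z,ZY)$, so that $\theta_j$ predicts $W_j$ among units with $D_j=1$. A *rule* is a function $f(x,\theta)\in[0,1]$ that is measurable in $x$ and continuous in $\theta$. It proposes a revised fitted value given the current one. A *dictionary* is a countable family of rules with code lengths satisfying $\sum_f\exp\{-L(f)\}\le1$.

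Given dictionaries $\mathcal F_j$, we process the units in order. For unit $i$, define probability weights on $\mathcal F_j$ by
$$w_{ij}(f)\propto\exp\Big[-L(f)-\frac12\sum_{l<i}D_{lj}\{W_{lj}-f(X_l,\widehat\theta_l)\}^2\Big].$$
Let $\widehat\theta_i$ be the lexicographically smallest solution of
$$\theta_j=\sum_{f\in\mathcal F_j}w_{ij}(f)f(X_i,\theta)\quad\text{for all }j. \tag{5}$$
A solution exists by Brouwer's theorem, and it depends only on $X_i$ and the earlier units.

The map $v\mapsto\exp\{-(w-v)^2/2\}$ is concave on $[0,1]$ for $w\in[0,1]$. Hence unit $i$ multiplies the total unnormalized weight by at most $\exp\{-D_{ij}(W_{ij}-\widehat\theta_{ij})^2/2\}$. Comparing the final total with the weight of a single rule gives, for every data set,
$$\sum_{i=1}^nD_{ij}\left[(W_{ij}-\widehat\theta_{ij})^2-\{W_{ij}-f(X_i,\widehat\theta_i)\}^2\right]\le2L(f),\qquad f\in\mathcal F_j. \tag{6}$$
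Any other sequential fitting method satisfying (6) could be used instead. Define
$$\bar\psi=\frac1n\sum_{i=1}^n\psi_{\widehat\theta_i}(U_i),\qquad\Lambda_n(\lambda)=\frac1n\log E\exp(n\lambda\bar\psi).$$
The estimator $\widehat\tau$ is $\bar\psi$ clipped to $[0,1]$. Clipping enlarges neither tail of the error.

### 2.3. The Efficient Error Bound

For $\lambda\in\mathbb R$ and $s>0$, define
$$G_\lambda(x)=\sup_R\{\lambda m_R-\mathrm{KL}(R\|P_x)\},\qquad\Lambda(\lambda)=\log E\exp G_\lambda(X),$$
$$b_\pm(s)=\inf_{\lambda>0}\frac{\Lambda(\pm\lambda)\mp\lambda\tau+s}{\lambda}. \tag{7}$$
The function $\Lambda$ is convex, with $\Lambda(0)=0$. Without missingness it is the cumulant generating function of $Y$, and (7) is Chernoff's bound. In general, the chain rule and (1) give
$$\lambda\tau(Q)-\mathrm{KL}(Q\|P)\le\Lambda(\lambda),\qquad Q\in\mathcal Q. \tag{8}$$

**Lemma 1.** *Let $K_x(u)=\sup_v[vu-\log E\{\exp(vY)\mid X=x\}]$. Under Assumptions 1 and 2, for $\lambda\ne0$,*
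$$\begin{aligned}\exp G_\lambda(x)&=\max_{0\le u\le1}\ \exp(\lambda u)\left[1-e(x)+e(x)\exp\{-K_x(u)\}\right]\\&=\max_{0\le u\le1}\ \inf_{a\in\mathbb R}E\left[\exp\{\lambda(u+aZ(Y-u))\}\mid X=x\right].\end{aligned} \tag{9}$$
*Moreover, $0\le\Lambda(\lambda)-\lambda\tau\le\lambda^2/(2\eta)$ and*
$$0\le b_\pm(s)\le\min\left\{\sqrt{2s/\eta},\ (2/\eta-1)\sqrt{s/2}\right\}. \tag{10}$$
*If $V>0$, then $b_\pm(s)=\sqrt{2Vs}+O(s)$ as $s\to0$.*

**Proof.** The Cramér transform $K_x(u)$ is the least divergence from the conditional law of $Y$ among laws with mean $u$. Thus the least value of $\mathrm{KL}(R\|P_x)$ given $e_R=p$ and $m_R=u$ is $\mathrm{kl}(p,e(x))+pK_x(u)$, with $0\cdot\infty=0$. Minimizing over $p$ gives the first line of (9). The second follows from the definition of $K_x$.

Put $v=u-m(x)$. Since $K_x(u)\ge2v^2$, the logarithm of the bracket in the first line of (9) is at most $-\eta\{1-\exp(-2v^2)\}\le-2\eta v^2/3$. Hence
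$$\lambda m(x)\le G_\lambda(x)\le\lambda m(x)+3\lambda^2/(8\eta),$$
and a maximizer $u_\lambda(x)$ lies within $3|\lambda|/(2\eta)$ of $m(x)$. Jensen's inequality and (1) now give the bounds on $\Lambda$ and the first bound in (10).

Taking $a=1/e(x)$ in (9) shows that $\Lambda(\lambda)\le\log E\exp(\lambda\xi)$, where $\xi=u_\lambda(X)+Z\{Y-u_\lambda(X)\}/e(X)$. This variable has mean $\tau$, oscillation at most $2/\eta-1$, and variance $V+O(\lambda^2)$. We obtain the second bound in (10), and also $\Lambda(\lambda)\le\lambda\tau+\lambda^2V/2+O(|\lambda|^3)$. The reverse inequality follows from (8) with $dQ/dP=1+\lambda(\psi^*-\tau)$, for which $\tau(Q)=\tau+\lambda V+O(\lambda^2)$ by (4). This expansion and the convexity of $\Lambda$ give the last claim. □

Thus the efficient cumulant generating function is that of an AIPW score with the least favorable regression and the best weight against it. The second bound in (10) is the one-sided form of the leading term in [5].

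## 3. Construction of Error Bounds for Bounded Outcomes

We first prove a concentration inequality for general scores. In Lemmas 2 and 3 and Proposition 1, $U$ is arbitrary. There are $k$ pairs of functions $D_j\in\{0,1\}$ and $W_j\in[0,1]$ of $U$, with $P_x(D_j=1)>0$. The score $\psi_\theta(U)$ is any bounded function that is continuous in $\theta\in[0,1]^k$. Equations (5) and (6) and the definition of $\Lambda_n$ apply unchanged.

For $c\in(0,\infty)^k$, put $\theta_j(R)=E_R(W_j\mid D_j=1)$ and
$$\ell_\theta=\sum_jc_jD_j(W_j-\theta_j)^2,\qquad\Delta_R(\theta)=\sum_jc_jR(D_j=1)\{\theta_j(R)-\theta_j\}^2.$$
Then $R(\ell_\sigma-\ell_\theta)=\Delta_R(\sigma)-\Delta_R(\theta)$. By (1),
$$\begin{aligned}H_x(\theta,\sigma)&:=\log P_x\exp(\lambda\psi_\theta-\ell_\theta+\ell_\sigma)\\&=\sup_R\{\lambda R\psi_\theta-\Delta_R(\theta)+\Delta_R(\sigma)-\mathrm{KL}(R\|P_x)\}.\end{aligned} \tag{11}$$
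We compare this with
$$\Gamma_{\lambda,c}(x)=\sup_{\theta,R}\{\lambda R\psi_\theta-\Delta_R(\theta)-\mathrm{KL}(R\|P_x)\},$$
which is nonincreasing in $c$.

**Lemma 2.** *For all $\lambda$, $c$ and $f=(f_1,\dots,f_k)$ with $f_j\in\mathcal F_j$,*
$$\Lambda_n(\lambda)\le\log E\exp\Big\{\sup_\theta H_X(\theta,f(X,\theta))\Big\}+\frac2n\sum_jc_jL(f_j).$$

**Proof.** By (6),
$$n\lambda\bar\psi\le\sum_{i=1}^n\left(\lambda\psi_{\widehat\theta_i}-\ell_{\widehat\theta_i}+\ell_{f(X_i,\widehat\theta_i)}\right)(U_i)+2\sum_jc_jL(f_j).$$
Given $X_i$ and the earlier units, the exponential of the $i$th summand has mean $\exp H_{X_i}(\widehat\theta_i,f(X_i,\widehat\theta_i))$. Bound this by its supremum over $\theta$ and integrate over $X_i$, successively for $i=n,\dots,1$. □

A rule that depends on $\theta$ can remove the term $\Delta_R(\sigma)$ from (11) entirely. This is what makes the exponent exact.

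**Lemma 3.** *The function $H_x(\theta,\cdot)$ has a unique minimizer $\sigma^*(x,\theta)$, whose coordinates are rules. We call it the ideal rule of $(P,\lambda,c)$. Let $R^*$ attain the supremum in (11) at $\sigma=\sigma^*$.*

*(i) We have $\sigma^*=\theta(R^*)$, and for all $\sigma$,*
$$H_x(\theta,\sigma)\le\Gamma_{\lambda,c}(x)+\sum_jc_j(1+kc_j/2)(\sigma_j-\sigma_j^*)^2.$$

*(ii) Let $\sigma^\circ$ and $R^\circ$ be the same objects for $(P',\lambda',c)$, where $P_x'$ is equivalent to $P_x$. If $w=\log(dP'_x/dP_x)+(\lambda'-\lambda)\psi_\theta$ has oscillation at most $h$, then*
$$H_x(\theta,\sigma^\circ)\le\Gamma_{\lambda,c}(x)+\frac{h^2}4,\qquad|\sigma_j^\circ-\sigma_j^*|\le\frac h{4R^*(D_j=1)}.$$

**Proof.** The function $\exp H_x(\theta,\cdot)$ is strictly convex and coercive on $\mathbb R^k$. Its stationarity equations are $R^*\{D_j(W_j-\sigma_j^*)\}=0$, so $\sigma^*=\theta(R^*)\in[0,1]^k$. As the unique minimizer over a compact set, $\sigma^*$ is continuous in $\theta$ and measurable in $x$.

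(i) Since $\Delta_{R^*}(\sigma^*)=0$, (11) gives $H_x(\theta,\sigma^*)\le\Gamma_{\lambda,c}(x)$. With $v=\sigma-\sigma^*$,
$$H_x(\theta,\sigma)-H_x(\theta,\sigma^*)=\log R^*\exp\Big\{\sum_jc_jD_jv_j^2-2\sum_jc_jv_jD_j(W_j-\sigma_j^*)\Big\}.$$
The first term in braces is at most $\sum_jc_jv_j^2$. The second has mean zero and oscillation at most $2\sum_jc_j|v_j|$. Apply (1) and Cauchy–Schwarz.

(ii) Let $t$ be the total variation distance between $R^\circ$ and $R^*$. Their log-likelihood ratio is $w+\ell_{\sigma^\circ}-\ell_{\sigma^*}$ plus a constant. By Pinsker's inequality,
$$4t^2\le\mathrm{KL}(R^\circ\|R^*)+\mathrm{KL}(R^*\|R^\circ)=(R^\circ-R^*)w-\Delta_{R^\circ}(\sigma^*)-\Delta_{R^*}(\sigma^\circ)\le ht.$$
Thus $(R^\circ-R^*)w\ge0$ and $t\le h/4$. The second claim follows from
$$R^*(D_j=1)\,|\sigma_j^*-\sigma_j^\circ|=\left|(R^*-R^\circ)\{D_j(W_j-\sigma_j^\circ)\}\right|\le t.$$
For the first claim, let $H^\circ$ denote (11) for $(P',\lambda')$. Then
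$$H_x(\theta,\sigma^\circ)-\log R^\circ\exp(-w)=H_x^\circ(\theta,\sigma^\circ)\le H_x^\circ(\theta,\sigma^*)=H_x(\theta,\sigma^*)+\log R^*\exp(w).$$
By (1), $\log R^\circ\exp(-w)+\log R^*\exp(w)\le(R^*-R^\circ)w+h^2/4\le h^2/4$. □

We describe the nuisance models by a countable list of *candidates* $P^{(\nu)}_x$ for the conditional law, with $P_x^{(\nu)}(D_j=1)>0$ and code lengths satisfying $\sum_\nu\exp(-L_\nu)\le1$. The list may contain nets of many different models. Let $d_\nu(x)=\operatorname{osc}\log(dP^{(\nu)}_x/dP_x)$, which is infinite if the two laws are not equivalent. Define
$$r_n^2=\inf_\nu\left\{E\left[\exp\{d_\nu(X)^2\}-1\right]+\frac{L_\nu+\log n}n\right\}. \tag{12}$$
This is the usual sum of squared approximation error and entropy divided by $n$. Section 5 gives examples.

Given $B\ge1$, we say that the dictionaries are *generated by the candidates* if the following holds. For every $\nu$ and every $l\in\{\pm1,\dots,\pm n^2\}$, $\mathcal F_j$ contains the $j$th coordinate of the ideal rule of $(P^{(\nu)},l/n,c)$, where $c_1=\dots=c_k=B|l|/n$, with code length $L_\nu+\log(6n^2)$. These rules use at most one third of the total weight, and other rules may be added freely.

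**Proposition 1.** *Suppose that $|\psi_\theta|\le B$, that $P_x(D_j=1)\ge1/B$, and that the dictionaries are generated by the candidates. Let $1/n\le|\lambda|\le n$ and $c_j=B|\lambda|$. If a measurable function $G$ satisfies $G\ge\Gamma_{\lambda,c}$ and $\operatorname{osc}G\le\log B$, then*
$$\Lambda_n(\lambda)\le\log E\exp G(X)+C|\lambda|r_n^2,$$
*where $C$ depends only on $B$ and $k$.*

**Proof.** Round $\lambda$ away from zero to $\lambda'=l/n$, and increase $c_j$ to $B|\lambda'|\le2B|\lambda|$. We still have $G\ge\Gamma_{\lambda,c}$. Fix $\nu$ and let $\sigma^\circ$ be the ideal rule of $(P^{(\nu)},\lambda',c)$. Lemma 3(ii), with $h=d_\nu(x)+2B/n$, gives $H_x(\theta,\sigma^\circ)\le G(x)+h^2/4$.

If $|\lambda|\le1/(4Bk)$, the exponent in (11) has absolute value at most one, so $R^*(D_j=1)\ge1/(8B)$. Then $|\sigma_j^\circ-\sigma_j^*|\le2Bh$, and Lemma 3(i) gives $H_x(\theta,\sigma^\circ)\le G(x)+10kB^3|\lambda|h^2$. With $\alpha=\min(1,40kB^3|\lambda|)$, we therefore have in all cases
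$$\sup_\theta H_x(\theta,\sigma^\circ(x,\theta))\le G(x)+\alpha\{d_\nu(x)^2+2B^2/n^2\}.$$
Since $\exp G\le B\,E\exp G(X)$ and $\alpha\le1$,
$$\log E\exp(G+\alpha d_\nu^2)\le\log E\exp G+B\alpha\,E\{\exp(d_\nu^2)-1\}.$$
The code length term in Lemma 2 is at most $4kB|\lambda|\{L_\nu+\log(6n^2)\}/n$. Add these bounds and minimize over $\nu$. □

### 3.1. Mean Outcome

We return to the AIPW score. Its bias is a product, which $\Delta_R$ absorbs. The remaining difficulty is that a large deviation can leave part of the covariate space with almost no observed outcomes.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $4c_1c_2\delta^3\ge\lambda^2$. Then $\Gamma_{\lambda,c}\le G_\lambda$ for $|\lambda|\le\eta/8$. Under Assumption 3 this holds for all $\lambda$, and $\lambda^++\log\eta\le G_\lambda\le\lambda^+$, where $\lambda^+=\max(\lambda,0)$.*

**Proof.** Suppose $e_R\ge\delta$. Then $|e_R-\bar p|\le|e_R-p|$, and (4) gives
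$$\lambda(R\psi_\theta-m_R)\le|\lambda|\delta^{-3/2}\,|e_R-p|\,\sqrt{e_R}\,|m_R-u|\le\Delta_R(\theta).$$
Such laws contribute at most $G_\lambda(x)$ to $\Gamma_{\lambda,c}(x)$.

Suppose $e_R<\delta$. Then $R\psi_\theta$ lies between $u$ and $m_R$, so it suffices to show that $\lambda^+-\mathrm{KL}(R\|P_x)\le G_\lambda(x)$. For $|\lambda|\le\eta/8$, this follows from
$$\mathrm{KL}(R\|P_x)\ge\mathrm{kl}(\eta/2,\eta)\ge\eta/8,\qquad G_\lambda(x)\ge\lambda m(x)\ge\lambda^+-|\lambda|.$$
Under Assumption 3, write $e=e(x)$. Taking $u\in\{0,1\}$ in (9) gives $G_\lambda(x)\ge\lambda^++\log(1-e+e\eta)\ge\lambda^++\log\eta$. Formula (1) with $h=Z\log(\eta/2)$ gives
$$-\mathrm{KL}(R\|P_x)\le\log(1-e+e\eta/2)+\delta\log(2/\eta)\le\log(1-e+e\eta),$$
because $\delta\log(2/\eta)\le\eta^2/2\le e\eta/2$. Finally, $G_\lambda\le\lambda^+$ by definition. □

**Theorem 1.** *Let the dictionaries be generated by the candidates, with $B=\delta^{-3/2}$. Under Assumptions 1–3, there is a constant $C$, depending only on $\delta$, with the following property. For any $n\ge2$ and $0<\epsilon<1$, with $s=\log(1/\epsilon)/n$, each of the inequalities*
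$$\widehat\tau-\tau\le b_+(s)+Cr_n^2,\qquad\tau-\widehat\tau\le b_-(s)+Cr_n^2 \tag{13}$$
*holds with probability at least $1-\epsilon$. Without Assumption 3, the same is true with the infimum in (7) restricted to $\lambda\le\eta/8$.*

**Proof.** We may assume $n\ge8/\eta$, since otherwise $Cr_n^2\ge1$ for a suitable $C$. Call $\lambda$ admissible if $|\lambda|\le\eta/8$ or Assumption 3 holds. For admissible $\lambda$, Lemma 4 and the bound $\operatorname{osc}G_\lambda\le|\lambda|$ verify the conditions of Proposition 1 with $G=G_\lambda$. Hence
$$\Lambda_n(\lambda)\le\Lambda(\lambda)+C|\lambda|r_n^2,\qquad1/n\le|\lambda|\le n.$$
Put $t_\lambda=\{\Lambda(\lambda)+s\}/\lambda$. Markov's inequality gives $P(\widehat\tau>t_\lambda+Cr_n^2)\le\epsilon$ for admissible $\lambda\in[1/n,n]$.

For $0<\lambda<1/n$, Lemma 1 gives $t_{1/n}\le t_\lambda+1/(2\eta n)$. For admissible $\lambda>n$, Lemma 4 gives $\widehat\tau\le1\le t_\lambda+\log(1/\eta)/n$. After enlarging $C$, the tail bound therefore holds for all admissible $\lambda>0$. Let $t_\lambda$ decrease to its infimum. The lower tail is treated in the same way with $-\lambda$. □

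Since $\Lambda(\lambda)/\lambda$ is nondecreasing, the restriction to $\lambda\le\eta/8$ increases $b_\pm(s)$ by at most $8s/\eta$. If $V>0$, it has no effect when $s$ is below a positive constant $s_0(P)$. So (13) holds for general bounded outcomes at all levels $\epsilon\ge\exp(-ns_0)$.

One may also model only $e$ and $m$. The exponent in (11) is affine in $Y$ given $Z$, so $H_x$ does not decrease when $Y$ is replaced by a binary outcome with the same regression. Theorem 1 thus remains valid with $b_\pm$, $r_n$ and Assumption 3 all referring to that binary law.

We next separate the two nuisance models. Put
$$r_e^2=\inf_f\left[E\{f(X)-e(X)\}^2+L(f)/n\right],$$
where $f$ ranges over the rules in $\mathcal F_1$ that do not depend on $\theta$. Define $r_m^2$ likewise from $m$ and $\mathcal F_2$. Call the dictionaries *rich* if they contain every polynomial in $(x,\theta)$ with rational coefficients, clipped to $[0,1]$, with a finite code length not depending on $n$. Dictionaries can be both rich and generated by candidates, so a single estimator satisfies Theorems 1 and 2.

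**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $A=32\delta^{-3/2}$ and $s=\log(1/\epsilon)/n$.*

*(i) For any $n$, any $0<\epsilon<1$ and either sign, with probability at least $1-\epsilon$,*
$$\pm(\widehat\tau-\tau)\le b_\pm(s)+A\sqrt{(r_e^2+s)(r_m^2+s)}.$$

*(ii) If the dictionaries are rich, there is a sequence $\omega_n\to0$, depending on $P$ but not on $\epsilon$, such that the right side can be replaced by*
$$b_\pm(s)+Ar_er_m+\omega_n\sqrt s.$$
*Moreover, for every $P\in\mathcal Q$, whatever its positivity constant,*
$$\limsup_{n\to\infty}\Lambda_n(\lambda)\le\Lambda(\lambda)\quad\text{for all }\lambda. \tag{14}$$

**Proof.** We treat the upper tail.

(i) Fix $0<\mu\le\eta/8$ and put
$$\kappa^2=\frac{r_e^2+s}{r_m^2+s},\qquad c_1=\frac\lambda{2\kappa\delta^{3/2}},\qquad c_2=\frac{\lambda\kappa}{2\delta^{3/2}},\qquad\bar c=\max(c_1,c_2).$$
Choose $\lambda>0$ to solve the linear equation $\lambda=(1-\bar c)\mu$, so that $\bar c<1$. Take rules not depending on $\theta$, with errors $h_1=f_1-e$ and $h_2=f_2-m$. By (2),
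$$\Delta_R(f(x))\le2\sum_jc_jh_j(x)^2+\bar c\,\mathrm{KL}(R\|P_x).$$
Hence (11) and Lemma 4 give
$$H_x(\theta,f(x))-2\sum_jc_jh_j(x)^2\le(1-\bar c)\Gamma_{\mu,c/(1-\bar c)}(x)\le(1-\bar c)G_\mu(x).$$
Apply Lemma 2, then Hölder's inequality with exponents $1/(1-\bar c)$ and $1/\bar c$, and then $\exp(v)\le1+14v$ on $[0,4]$. Minimizing over $f$ yields
$$\Lambda_n(\lambda)\le(1-\bar c)\Lambda(\mu)+28(c_1r_e^2+c_2r_m^2).$$
Since $s/\lambda=s/\mu+\bar cs/\lambda$, Markov's inequality shows that, with probability at least $1-\epsilon$,
$$\bar\psi\le\frac{\Lambda(\mu)+s}\mu+28\delta^{-3/2}\sqrt{(r_e^2+s)(r_m^2+s)}.$$
Minimize over $\mu$. The restriction on $\mu$ costs at most $8s/\eta\le4\delta^{-3/2}s$.

(ii) Take $c_1=c_2=c$ and $0<\beta\le\min\{\delta,\inf_xe(x)\}$. If $e_R\ge\beta$, use $|R\psi_\theta-m_R|\le|m_R-u|/\delta$. If $e_R<\beta$, use $R\psi_\theta\in[0,1]$. This gives
$$\Gamma_{\lambda,c}(x)\le g(x):=\max\left\{G_\lambda(x)+\frac{\lambda^2}{4c\beta\delta^2},\ \lambda^+-\mathrm{kl}(\beta,e(x))\right\}.$$
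By Lusin's theorem, the ideal rule is jointly continuous on $S\times[0,1]^2$ for compact sets $S$ of probability arbitrarily close to one. On such a set it is uniformly approximable by clipped rational polynomials. Lemmas 2 and 3(i) therefore give $\limsup_n\Lambda_n(\lambda)\le\log E\exp g(X)$. Let $c\to\infty$ and then $\beta\to0$. The second term in $g$ tends to $\lambda^++\log\{1-e(x)\}$, which is at most $G_\lambda(x)$ by (9). Bounded convergence proves (14).

Let $q_n(s)$ be the smallest $t\ge0$ with $P(\widehat\tau-\tau>t)\le\exp(-ns)$, and define
$$\omega_n=\sup_{s>0}\ \{q_n(s)-b_+(s)-Ar_er_m\}^+/\sqrt s.$$
By (14), $\limsup_nq_n(s)\le b_+(s)$ for each $s$. The function $q_n$ is nondecreasing, and $b_+$ is concave and hence continuous. So the supremum over $s\in[s_1,1/s_1]$ tends to zero for each $s_1\in(0,1)$. Over $s>1/s_1$ it is at most $\sqrt{s_1}$, because $q_n\le1$. Over $s<s_1$ it is at most $A(r_e+r_m+\sqrt{s_1})$ by (i). Richness implies $r_e,r_m\to0$, and $s_1$ is arbitrary. □

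Under the usual condition $r_er_m=o(n^{-1/2})$, the whole remainder in (ii) is $o(\sqrt{\log(1/\epsilon)/n})$, uniformly in $\epsilon\le1/2$. By (14) and Lemma 1, the estimator is also consistent at every law in $\mathcal Q$.

### 3.2. Optimality of the Error Bound

We show that neither term in (13) can be improved.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that $X$ has no atoms and that, almost surely, both $0$ and $1$ lie in the conditional support of $Y$ given $X$. Then, for every $s>0$,*
$$b_\pm(s)=\sup\left\{\pm(\tau(Q)-\tau):Q\in\mathcal Q,\ \mathrm{KL}(Q\|P)\le s\right\}. \tag{15}$$
*Consequently, if $T_n$ is consistent at every law in $\mathcal Q$ and $t<b_\pm(s)$, then*
$$\liminf_{n\to\infty}\frac1n\log P\{\pm(T_n-\tau)>t\}\ge-s.$$

**Proof.** We first show that
$$\Lambda(\lambda)=\sup_{Q\in\mathcal Q}\{\lambda\tau(Q)-\mathrm{KL}(Q\|P)\}. \tag{16}$$
For rational $v$, let $u_v(x)$ be the mean of the conditional law of $Y$ tilted by $\exp(vY)$. Put $dR_{v,x}\propto\exp[vZ\{Y-u_v(x)\}]\,dP_x$. This law has regression $u_v(x)$ and propensity score at least $\eta\exp(-|v|)$. Its divergence from $P_x$ is $-\log[1-e(x)+e(x)\exp\{-K_x(u_v(x))\}]$.

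By the support condition, the values $u_v(x)$ are dense in $[0,1]$, and $K_x:[0,1]\to[0,\infty]$ is continuous. At each $x$, choose the law $R_{v,x}$ that maximizes $\lambda m_R-\mathrm{KL}(R\|P_x)$ among the first $N$ rationals, and call the maximum $g_N(x)$. Then $g_N\uparrow G_\lambda$ by (9). Together with $dQ_X\propto\exp(g_N)\,dP_X$, these conditional laws define $Q\in\mathcal Q$ with $\lambda\tau(Q)-\mathrm{KL}(Q\|P)=\log E\exp g_N(X)$. Monotone convergence and (8) prove (16).

Next, for any bounded function $h(O)$, we claim that
$$\left\{\big(\tau(Q)+Qh,\ \mathrm{KL}(Q\|P)\big):Q\in\mathcal Q,\ \mathrm{KL}(Q\|P)<\infty\right\} \tag{17}$$
is convex. Take two such laws $Q^0$ and $Q^1$. For each, the total mass and the two coordinates are integrals of functions of $x$ against $P_X$. Given $\alpha\in[0,1]$, Lyapunov's convexity theorem provides a set $S$ carrying the fraction $\alpha$ of all six integrals. The measure equal to $Q^1$ on $\{X\in S\}$ and to $Q^0$ elsewhere belongs to $\mathcal Q$ and realizes the convex combination.

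It follows that $\phi(s)=\sup\{\tau(Q):Q\in\mathcal Q,\ \mathrm{KL}(Q\|P)\le s\}$ is concave and nondecreasing. By (16), for $\lambda>0$,
$$\frac{\Lambda(\lambda)+s}\lambda=\sup_{s'\ge0}\left\{\phi(s')-\frac{s'-s}\lambda\right\}\ge\phi(s).$$
Equality holds when $1/\lambda$ is the slope of a supporting line at $s$, or in the limit $\lambda\to\infty$ if that slope is zero. This proves (15) for $b_+$, and $b_-$ is symmetric.

Finally, choose $Q$ in (15) with $\pm(\tau(Q)-\tau)>t$. Consistency gives $Q\{\pm(T_n-\tau)>t\}\to1$, and (3) completes the proof. □

An ordinary minimax argument cannot show that a remainder below $n^{-1/2}$ is necessary. We combine a mixture construction of the kind used in [11,23] with an exponential tilt, which forces the estimator to track the oracle closely.

**Theorem 4.** *There is a universal constant $C_0\ge1$ such that the following holds whenever $C_0\log n\le L\le n$. There is a set of at most $\exp(L)$ laws with binary outcomes, satisfying Assumptions 1–3 with $\eta=1/6$, such that if an estimator $T$ and a number $\rho\ge0$ satisfy*
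$$P\{\pm(T-\tau)>b_\pm(s)+\rho\}\le\exp(-ns) \tag{18}$$
*for both signs, all $s>0$ and all laws in the set, then $\rho\ge L/(32n)$.*

With these laws as candidates, $r_n^2\le2L/n$. Thus the order of the remainder in Theorem 1 is exact.

**Proof.** We may clip $T$ to $[0,1]$.

*Step 1: tracking the oracle.* Let $Q$ have a binary outcome, with propensity score and regression in $[1/4,3/4]$. Let $\psi_Q$ be its oracle score and $T_Q$ the sample average of $\psi_Q$. For $\lambda=\pm1/16$, define $dP\propto\exp(-\lambda\psi_Q)\,dQ$. The tilt changes conditional probabilities given $X$ by a factor of at most $\exp(1/4)$, so $P$ satisfies the assumptions with $\eta=1/6$. For any $R$,
$$\lambda m_R-\mathrm{KL}(R\|P_x)=\lambda(m_R-R\psi_Q)-\mathrm{KL}(R\|Q_x)+\log P_x\exp(\lambda\psi_Q).$$
Put $\alpha=|e_R-e_{Q_x}|$ and $\beta=|m_R-m_{Q_x}|$. By (4) and (2), the first two terms on the right total at most $\alpha\beta/4-2\alpha^2-2e_R\beta^2$. This is nonpositive if $e_R\ge1/8$. It is also nonpositive if $e_R<1/8$, because then $\alpha\ge1/8$. Hence, at $P$,
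$$\Lambda(\lambda)\le\log E_P\exp(\lambda\psi_Q).$$

Suppose that (18) holds at $P$, and put $M=\exp[n\{\lambda T-|\lambda|\rho-\Lambda(\lambda)\}]$. Then $P(M>y)\le1/y$ for $y>1$, and $M\le\exp(n)$. So $E_PM\le1+n$. Changing measure gives
$$E_Q\exp\{n\lambda(T-T_Q)\}=\frac{E_P\exp(n\lambda T)}{\{E_P\exp(\lambda\psi_Q)\}^n}\le(1+n)\exp(n\rho/16). \tag{19}$$

*Step 2: the laws.* Put $\gamma^2=L/(16n)$ and $N=\lfloor\exp L\rfloor-1$. Let $X$ be uniform on $[0,1]$, and let $\xi_1(X),\dots,\xi_N(X)$ be the independent signs given by its binary digits. Define
$$Q_0:\ e=\tfrac12,\ m=\tfrac12-2\gamma^2;\qquad Q_\nu:\ e=\tfrac12+\gamma\xi_\nu,\ m=\tfrac12-\gamma\xi_\nu\quad(1\le\nu\le N).$$
The required set consists of the tilt of $Q_0$ with $\lambda=1/16$ and the tilts of $Q_1,\dots,Q_N$ with $\lambda=-1/16$.

Direct calculation gives $dQ_\nu/dQ_0=1+\gamma\xi_\nu(X)\zeta(U)$, where
$$\zeta=-2(1-Z)+\frac{Z(1-Y)}{1/4+\gamma^2},\qquad Q_0\zeta^2\le6.$$
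Thus $U$ has the same marginal law under $Q_0,\dots,Q_N$. By the orthogonality of the signs, the chi-square divergence of $N^{-1}\sum_{\nu\ge1}Q_\nu^n$ from $Q_0^n$ is at most $\exp(6n\gamma^2)/N=\exp(3L/8)/N$.

*Step 3: the contradiction.* The score $\psi_{Q_0}$ depends only on $U$, so $T_{Q_\nu}-T_{Q_0}$ has mean $2\gamma^2$ under $Q_\nu$. Also $|\psi_{Q_\nu}-\psi_{Q_0}|\le21\gamma$. Chebyshev's inequality gives
$$Q_\nu(T_{Q_\nu}-T_{Q_0}<3\gamma^2/2)\le C/L$$
for a universal $C$. Suppose that $\rho<\gamma^2/2$. By (19) and Markov's inequality, each of
$$Q_0(T-T_{Q_0}\ge3\gamma^2/4),\qquad Q_\nu(T-T_{Q_\nu}\le-3\gamma^2/4)$$
is at most $(1+n)\exp(-L/1024)$. For large $C_0$, the event $\{T-T_{Q_0}\ge3\gamma^2/4\}$ therefore has probability at most $1/4$ under $Q_0$ and at least $3/4$ under every other $Q_\nu$. This contradicts the chi-square bound. Hence $\rho\ge\gamma^2/2=L/(32n)$. □

### 3.3. Mean Outcomes in the Observed and Unobserved Groups

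For $\tau_1=E(Y\mid Z=1)$, Chernoff's inequality applies directly to the complete-case average through the variables $Z_i(Y_i-t)$. For $\tau_0=E(Y\mid Z=0)$, we use the ratio estimator studied in [5] with our fitted values,
$$\widehat\tau_0=\frac{n\bar\psi-\sum_iZ_iY_i}{\sum_i(1-Z_i)},$$
and set it to zero if no outcome is missing. Let $\mathcal Q_0=\{Q\in\mathcal Q:Q(Z=0)>0\}$.

**Theorem 5.** *Let $P\in\mathcal Q_0$ satisfy the conditions of Theorem 3, and let the dictionaries be rich. For $\tau_0<t<1$,*
$$\lim_{n\to\infty}\frac1n\log P(\widehat\tau_0>t)=-\inf\{\mathrm{KL}(Q\|P):Q\in\mathcal Q_0,\ \tau_0(Q)>t\}.$$
*No estimator that is consistent on $\mathcal Q_0$ has a faster exponential rate.*

**Proof.** Put $h=-ZY-t(1-Z)$, so that $\tau(Q)+Qh=Q(Z=0)\{\tau_0(Q)-t\}$. The event $\widehat\tau_0>t$ implies $n\bar\psi+\sum_ih(O_i)>0$. For $\lambda\ge0$, let $dP'\propto\exp(\lambda h)\,dP$. Then
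$$P(\widehat\tau_0>t)\le\{E_P\exp(\lambda h)\}^n\,E_{P'}\exp(n\lambda\bar\psi).$$
The law $P'$ is in $\mathcal Q$ and is equivalent to $P$. Applying (14) and (16) to $P'$ gives
$$\limsup_{n\to\infty}\frac1n\log P(\widehat\tau_0>t)\le\sup_{Q\in\mathcal Q}\left[\lambda\{\tau(Q)+Qh\}-\mathrm{KL}(Q\|P)\right].$$
The set (17) is convex. It contains a point with positive first coordinate, obtained by keeping the law of $(X,Z)$ and tilting the conditional law of $Y$ strongly toward one. By Lagrange duality, the infimum of the right side over $\lambda\ge0$ is the asserted limit. The lower bound follows from (3) for every consistent estimator, and $\widehat\tau_0$ is consistent by (14). □

## 4. Error Bounds for Sub-Gaussian Outcomes

Wang and Deng [5] also gave a bound of order $\sqrt{\log(2/\epsilon)/n}$ for sub-Gaussian outcomes at a fixed $\epsilon$. Formula (9) suggests that this cannot be made uniform in $\epsilon$, because its maximum over unbounded $u$ is infinite when $e(x)<1$. Let $\mathcal Q_G$ contain all laws with a sub-Gaussian outcome that satisfy Assumptions 1 and 2 for some positive $\eta$.

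**Theorem 6.** *Let $P\in\mathcal Q_G$. Suppose that $X$ has no atoms, that $e(X)\le1-\eta$, and that the conditional law of $Y$ is almost surely unbounded above. If $T_n$ is consistent on $\mathcal Q_G$, then for every $t>0$,*
$$\lim_{n\to\infty}\frac1n\log P(T_n-\tau>t)=0.$$

**Proof.** Fix $0<\beta<1$, and take $M$ with $\beta M>t+E|Y|$. Since $\pi(x)=P(Y>M\mid X=x)$ is positive almost surely, there is a set $S$ with $P(X\in S)=\beta$ on which $\pi$ is bounded away from zero.

Define $Q$ by changing only the conditional laws on $S$. There, condition $Y$ on $Y>M$ and set the propensity score to a constant $q>0$. The law of $(X,Y)$ under $Q$ has a bounded density with respect to its law under $P$, so $Q\in\mathcal Q_G$. Also $\tau(Q)>\tau+t$. As $q\to0$,
$$\mathrm{KL}(Q\|P)=\int_S\left\{\mathrm{kl}(q,e(x))+q\log\frac1{\pi(x)}\right\}dP_X\ \longrightarrow\ \int_S\log\frac1{1-e(x)}\,dP_X\le\beta\log\frac1\eta.$$
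By (3), the limit inferior is at least $-\beta\log(1/\eta)$. Let $\beta\to0$. □

Even with normal errors, a sub-Gaussian bound at all confidence levels therefore requires giving up consistency on part of $\mathcal Q_G$. For complete data the sample mean has both properties.

## 5. Examples

For a binary outcome, (9) is a one-dimensional maximization with
$$\exp\{-K_x(u)\}=\left\{\frac{m(x)}u\right\}^u\left\{\frac{1-m(x)}{1-u}\right\}^{1-u}.$$
Suppose that the true functions and the candidates $(e_\nu,m_\nu)$ take values in $[\eta,1-\eta]$. Then, up to a constant depending on $\eta$,
$$r_n^2\lesssim\inf_\nu\left\{\|e_\nu-e\|_{L_2(P_X)}^2+\|m_\nu-m\|_{L_2(P_X)}^2+\frac{L_\nu+\log n}n\right\}.$$
For logistic models with $q$ bounded nonzero coefficients among $d$ bounded covariates, a grid gives the remainder $O\{q\log(dn)/n\}$. For Hölder balls of smoothness $\alpha$ on $[0,1]^d$, sup-norm nets give $O(n^{-2\alpha/(2\alpha+d)})$, which is $o(n^{-1/2})$ when $\alpha>d/2$. Both statements are uniform in the confidence level and in the law of $X$.

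In the binary simulation design of [5], $X_1$ and $X_2$ are independent and uniform on $[-1,1]$, with $e=\operatorname{expit}(1-X_1/2+X_2/2)$ and $m=\operatorname{expit}(X_1+X_2)$. The smallest propensity score is $1/2$, so the one-sided McDiarmid bound is about $2.12\sqrt s$. Here
$$V=\tfrac14+E\{m(1-m)(1/e-1)\}\le\tfrac14+\exp(-1)\sinh^2(1/2)<0.35,$$
and hence $b_\pm(s)\le0.84\sqrt s+O(s)$.

## 6. Discussion: Relation to Causal Inference

Under unconfoundedness, the results above apply to the mean of either potential outcome. Proposition 1 also applies directly to the average causal effect. Suppose that $\eta\le e(X)\le1-\eta$, add the pair $(D_3,W_3)=(1-Z,Y)$, and take the difference of the two AIPW scores. The function $G_\lambda$ becomes
$$\max_{u_1,u_0}\Big(\lambda(u_1-u_0)+\log\big[e(x)\exp\{-K_{1x}(u_1)\}+\{1-e(x)\}\exp\{-K_{0x}(u_0)\}\big]\Big),$$
where $K_{zx}$ is the Cramér transform in arm $z$. With $B=3\delta^{-3/2}$, the bias of each arm having probability at least $\delta$ is absorbed as in Lemma 4. A law giving either arm probability below $\delta$ contributes at most $|\lambda|-\eta/8$, while $G_\lambda\ge-|\lambda|$. So $\Lambda_n(\lambda)\le\Lambda(\lambda)+C|\lambda|r_n^2$ for $1/n\le|\lambda|\le\eta/16$.

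The same proposition covers every functional $E\,\Phi\{E(W\mid X)\}$ with $W\in[0,1]^k$ and $\nabla\Phi$ Lipschitz, for $\lambda$ in any bounded range with $|\lambda|\ge 1/n$. Take $D_j=1$ and $\psi_\theta=\Phi(\theta)+\nabla\Phi(\theta)^\top(W-\theta)$. For large $B$, Taylor's formula gives $\Gamma_{\lambda,c}(x)\le\sup_R\{\lambda\Phi(RW)-\mathrm{KL}(R\|P_x)\}$. The expected conditional covariance is one example.

Several limitations remain. The optimality in Theorem 3 concerns the exponent, and at a fixed $\epsilon$ a Chernoff bound exceeds the normal quantile even for complete data. The functions $b_\pm$ depend on $P$, so a numerical interval requires a bound such as (10) together with a model that bounds $r_n$. Theorem 4 concerns general lists of candidates, and particular models can allow smaller nuisance errors at fixed confidence levels [12,24]. Finally, our constants are large and the dictionaries can be exponentially long. An efficient algorithm satisfying (6) for a given model would inherit all of the error bounds.
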